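# Perfect Simulation of Stationary Equilibria from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nishimura and Stachurski (2010) give an exact sampler for models with IID shocks in which the state is forgotten on a certain set, and a run of shocks of positive probability drives every state into that set. We give a short, self-contained proof of their theorem under the same assumptions. One coupling inequality yields exactness of the sampler together with existence, uniqueness and global stability of the stationary distribution. The proof uses no ergodic theorem and no topology, and holds on any measurable state space. Its ingredients are classical, and the contribution lies in the steps it removes.

*Journal of Economic Literature Classification:* C15, C63

*Keywords:* Stationarity, coupling inequality, perfect sampling

## 1. Introduction

The long run predictions of a stochastic economic model are usually read from its stationary distribution, which a simulation of fixed length generally only approximates. The coupling from the past (CFTP) method of Propp and Wilson (1996) eliminates the error. It composes random updates in reverse order until the result ceases to depend on the initial state.

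Nishimura and Stachurski (2010) develop the method for models with IID shocks that satisfy two conditions. There is a set on which the next state depends only on the shock, and a run of suitable shocks, having positive probability, sends every state into that set. Their main result is that such a model is globally stable, that its reversed process coalesces, and that their algorithm terminates almost surely with an exact stationary draw (their propositions 2.1 and 3.1, lemma 3.1 and algorithm 1). They first obtain the stationary distribution by verifying Doeblin's condition and citing Meyn and Tweedie (1993, thm. 16.2.4). They then identify it with the law of the output through weak convergence.

Here we begin with the law of the output, and prove that the time $t$ expectation of a bounded measurable function converges uniformly to its expectation under this law. The transition operator preserves this class of functions, so stationarity takes one further sentence. Uniqueness takes another. The minorization, the ergodic theorem and the weak convergence lemma all drop out.

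The shortest correctness proofs for CFTP that we know, such as those of Wilson (2000, section 2) and Huber (2019, theorem 1 and lemma 6), take a stationary distribution as given. In the present problem its existence is part of the conclusion. Obtaining existence from reversed iterates is the principle of Letac (1986), surveyed by Diaconis and Freedman (1999). Its usual form requires continuous maps, which the models treated here need not have.

The closest work is that of Foss and Tweedie (1998), who construct stationary solutions by backward coupling, and of Athreya and Stenflo (2003), who study eventually constant reversed iterates for Doeblin chains. The idea that coalescence itself delivers stability belongs to this literature. The coupling inequality is classical (see Thorisson, 2000), and Huber's proof also uses it. Deducing invariance and uniqueness from convergence is likewise standard; see Shafiei, Shorten and Mareček (2026, lemma 2.5) for a version with continuous maps. The pathwise step below is that of Nishimura and Stachurski, and we prove it again.

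Our claim is therefore one of economy. The saving is substantial relative to the route through Doeblin's theorem, and small relative to the usual backward coupling construction. We have not made a line-by-line comparison with the two closest papers, and cannot certify that no equally short argument is in print.

Section 2 states the assumptions. Section 3 gives the proof and compares it with the other routes. Section 4 treats the sampler used for Aiyagari's (1994) model, and section 5 concludes.

## 2. Formulation of the Problem

Let $(\mathbb X,\mathscr B)$ be a nonempty measurable space. Let $(U_t)_{t\ge1}$ be IID shocks with distribution $\nu$ on a measurable space $(\mathbb U,\mathscr U)$. The state obeys
$$X_{t+1}=F_{U_{t+1}}(X_t),$$
where $(x,u)\mapsto F_u(x)\in\mathbb X$ is jointly measurable.

Let $\mathscr H$ be the set of measurable functions $h\colon\mathbb X\to[0,1]$, and write $\mu(h):=\int h\,d\mu$. The transition operator
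$$Qh(x):=\int h(F_u(x))\,\nu(du)$$
maps $\mathscr H$ into itself. The $t$-step transition probabilities are $Q^t(x,B)=Q^t\mathbb 1_B(x)$. A probability measure $\mu$ is *stationary* if $\mu(Qh)=\mu(h)$ for all $h\in\mathscr H$.

The *reversed compositions* are
$$G_t:=F_{U_1}\circ\cdots\circ F_{U_t},$$
where $G_0$, like every empty composition, is the identity. They satisfy
$$Q^th(x)=\mathbf E\,h(G_t(x))\qquad(h\in\mathscr H,\ x\in\mathbb X,\ t\ge0).\tag{1}$$
This is clear for $t=0$. If it holds at $t$, then independence and Fubini's theorem give
$$\mathbf E\,h(G_{t+1}(x))=\int\mathbf E\,h(G_t(F_u(x)))\,\nu(du)=Q(Q^th)(x).$$

We impose the two conditions of Nishimura and Stachurski.

**Assumption 2.1.** For some $C\in\mathscr B$ and some measurable $H\colon\mathbb U\to\mathbb X$, we have $F_u(x)=H(u)$ whenever $x\in C$ and $u\in\mathbb U$.

**Assumption 2.2.** For some integer $m\ge1$ and some $E\in\mathscr U$ with $p:=\nu(E)>0$, the map $F_{u_1}\circ\cdots\circ F_{u_m}$ sends $\mathbb X$ into $C$ whenever $u_1,\dots,u_m\in E$.

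**Example 2.1.** One of their examples is the engine replacement model of Rust (1987). Here $\mathbb X=\mathbb U=\mathbb R_+$, the shocks are exponential, and $F_u(x)=x\mathbb 1\{x\le\gamma\}+u$ for some $\gamma>0$. Both assumptions hold with $C=E=(\gamma,\infty)$, $H(u)=u$ and $m=1$. Every $F_u$ is discontinuous.

## 3. Perfect Sampling

The sampler draws shocks until time
$$\tau:=\inf\{t\ge m+1:\ U_{t-m+1},\dots,U_t\in E\}$$
and returns
$$Y:=G_{\tau-m-1}\bigl(H(U_{\tau-m})\bigr).$$
This is algorithm 1 of Nishimura and Stachurski. On $\{\tau=\infty\}$, give $Y$ any fixed value in $\mathbb X$. Then $Y$ is a random variable, since on each event $\{\tau=n\}$ it is a measurable function of $U_1,\dots,U_n$. We *define* $\psi^*$ to be its distribution.

**Theorem 3.1.** *Under assumptions 2.1 and 2.2:*

1. *$\tau$ is finite almost surely, and $G_t(x)=Y$ for all $x\in\mathbb X$ and all $t\ge\tau$.*
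2. *For all $h\in\mathscr H$ and $t\ge1$,*
$$\sup_{x\in\mathbb X}|Q^th(x)-\psi^*(h)|\le\mathbf P\{\tau>t\}\le(1-p^m)^{\lfloor(t-1)/m\rfloor}.\tag{2}$$
3. *$\psi^*$ is the unique stationary distribution.*

PROOF. The shocks $U_2,\dots,U_t$ contain $\lfloor(t-1)/m\rfloor$ disjoint blocks of $m$ consecutive terms. The blocks are independent, each lies in $E^m$ with probability $p^m$, and none does so if $\tau>t$. This gives the second inequality in (2), and hence $\tau<\infty$ almost surely.

If $t\ge\tau$, then
$$G_t=G_{\tau-m-1}\circ F_{U_{\tau-m}}\circ\bigl[F_{U_{\tau-m+1}}\circ\cdots\circ F_{U_\tau}\bigr]\circ F_{U_{\tau+1}}\circ\cdots\circ F_{U_t}.$$
The bracketed map takes values in $C$, where $F_{U_{\tau-m}}$ equals $H(U_{\tau-m})$. Thus $G_t(x)=Y$ for every $x$. By (1),
$$|Q^th(x)-\psi^*(h)|\le\mathbf E\,|h(G_t(x))-h(Y)|\le\mathbf P\{\tau>t\},$$
which completes (2).

Applying (2) to $h$ and to $Qh$, we see that the sequence $Q^{t+1}h=Q^t(Qh)$ converges both to $\psi^*(h)$ and to $\psi^*(Qh)$, so $\psi^*$ is stationary. If $\mu$ is stationary, then $\mu(h)=\mu(Q^th)\to\psi^*(h)$ by the uniformity in (2), so $\mu=\psi^*$. ∎

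Theorem 3.1 contains the original result in full. Part 1 gives termination and coalescence, and part 3 gives existence, uniqueness and exactness. When $\mathbb X$ is a Polish space with its Borel sets, global stability also asks that $Q^t(x,\cdot)\to\psi^*$ weakly for each $x$. This follows from (2), because a bounded continuous function can be shifted and rescaled to lie in $\mathscr H$. In fact (2) gives geometric convergence in total variation, uniformly in $x$.

### 3.1. Comparison with other proofs

Each route below includes the termination and coalescence argument of part 1. The table lists what else each needs to reach the full theorem, apart from (1) or an equivalent identity.

| Route | Existence | Exactness, uniqueness and convergence |
|---|---|---|
| Nishimura and Stachurski | Minorize $Q^{m+1}$ and invoke Doeblin's theorem | Doeblin's theorem, then dominated convergence with continuous test functions |
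| Known target (Wilson, Huber) | Must be supplied separately | Couple the output with a stationary start, then with an arbitrary start |
| Backward coupling construction | Rerun the sampler on $U_2,U_3,\dots$ to get $Y'$; show that $Y=F_{U_1}(Y')$, with $Y'$ distributed as $Y$ and independent of $U_1$ | Inequality (2) |
| Theorem 3.1 | Replace $h$ by $Qh$ in (2) | Inequality (2) |

Doeblin's theorem can itself be proved by a contraction estimate and completeness in total variation (see Cañizo and Mischler, 2021, theorem 2.1). Neither step is concealed in our proof. The sampler supplies the limiting measure, so no limit of measures has to be constructed.

The saving depends on using measurable test functions. Almost sure convergence of the reversed process, tested against continuous functions, does not by itself give stationarity. For example, on $[0,1]$ take the deterministic map with $F(x)=x/2$ for $x>0$ and $F(0)=1$. Every orbit converges to $0$, yet the point mass at $0$ is not stationary. Coalescence is stronger than convergence because it survives composition with any function, including a discontinuous $Qh$. Passing to weak convergence discards this information.

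### 3.2. Sharpness

Shortening the proof costs nothing in the estimate: under our assumptions, the first inequality in (2) cannot be improved.

**Example 3.1.** Fix $m\ge1$ and $p\in(0,1]$. Let $\mathbb U=\{0,1\}$, $E=\{1\}$ and $\nu(E)=p$. On $\mathbb X=\{0,\dots,m\}\times\{0,1\}$, set
$$F_u(r,b):=\bigl(u\min\{r+1,m\},\ \max\{b,\mathbb 1\{r=m\}\}\bigr).$$
The first coordinate counts consecutive ones, up to $m$. The second is a flag, raised permanently one step after the count reaches $m$. Both assumptions hold with $C=\{r=m\}$ and $H(u)=(um,1)$.

Let $h(r,b):=b$. Since $H$ raises the flag and no map lowers it, $\psi^*(h)=1$. The flag of $G_t(0,0)$ is raised exactly when $U_t,\dots,U_2$ contain $m$ consecutive ones, that is, when $\tau\le t$. Hence
$$|Q^th(0,0)-\psi^*(h)|=\mathbf P\{\tau>t\}\qquad(t\ge1).$$

## 4. Applications

For Aiyagari's model, Nishimura and Stachurski use a second algorithm that exploits monotonicity. The law of motion has the form $F_u(z)=wu+(1+r)g(z)$ on $[0,\bar z]$, where $1+r>0$ and the computed savings policy $g$ is nondecreasing and vanishes on $C=[0,z_b)$. The algorithm stops at
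$$T:=\inf\{t\ge2:\ F_{U_i}\circ\cdots\circ F_{U_t}(\bar z)\in C\text{ for some }2\le i\le t\}$$
and returns $G_T(\bar z)$. No further probabilistic argument is needed, because the two samplers return the same point.

**Corollary 4.1.** *Let $\mathbb X=[0,\bar z]$, let every $F_u$ be nondecreasing, and let assumptions 2.1 and 2.2 hold with $C=[0,z_b)$. Then $T\le\tau$ and $G_T(\bar z)=Y$ almost surely. In particular, $G_T(\bar z)$ has the stationary distribution.*

PROOF. Work on $\{\tau<\infty\}$. Taking $t=\tau$ and $i=\tau-m+1$ shows that $T\le\tau$. Now let $i\ge2$ be an index that triggers stopping at $T$. By monotonicity, $F_{U_i}\circ\cdots\circ F_{U_T}$ maps all of $\mathbb X$ into $C$. Since $F_{U_{i-1}}$ is constant on $C$, the map $G_T$ is constant. Its value is also that of $G_\tau=G_T\circ F_{U_{T+1}}\circ\cdots\circ F_{U_\tau}$, which is $Y$. ∎

With either sampler, runs driven by independent shock sequences give IID draws from $\psi^*$.

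## 5. Conclusion

Under assumptions 2.1 and 2.2, stability need not be established before the sampler is analyzed. The output agrees with the $t$-th reversed iterate outside an event whose probability tends to zero. This one estimate shows that the law of the output is stationary, is the only stationary law, and attracts every initial condition.
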